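# Minimum-Support Solutions of Polyhedral Concave Programs via a Lexicographic Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangasarian showed that a sparsest minimizer of a concave function on a polyhedral set can be found from an exponential penalty problem with finite parameters. We give a short, self-contained proof. The vertices of the penalty problem are ordered first by objective value and then by their sorted absolute components. One comparison shows that the first vertex solves the penalty problem for all parameters beyond two explicit, independent thresholds, and the minimum-support property follows at once. One clause of the original statement, that the solution is also a vertex of the original feasible set, is false in general. We prove the corrected statement and recover that clause in every instance in which the original conclusion is true. These instances include linear programs with nonnegative variables and linear complementarity problems.

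## 1 Introduction

Feature selection and related tasks in machine learning call for an optimal solution with the fewest nonzero components, known as a *minimum-support* solution. Mangasarian [5] studied such solutions for the problem

$$\min_{x\in S}\ f(x), \tag{1}$$

where $S\subset R^n$ is a nonempty polyhedral set and $f:R^n\to R$ is concave and bounded below on $S$. For $\alpha,\beta>0$ he introduced the penalty problem

$$\min_{(x,y)\in T}\ F(x,y):=f(x)+\beta\sum_{i=1}^n\bigl(1-\varepsilon^{-\alpha y_i}\bigr), \tag{2}$$

where $\varepsilon^t=\exp t$ and

$$T:=\{(x,y)\mid x\in S,\ -y\le x\le y\}. \tag{3}$$

His main result [5, Theorem 2.3] assumes that $S$ contains no line. It asserts that (1) has a minimum-support solution $x$ with two properties:

- **(A)** For some $y$, the pair $(x,y)$ is a vertex solution of (2) whenever $0<\beta\le\beta_0$ and $\alpha\ge\alpha_0(\beta)$, for suitable positive $\beta_0$ and $\alpha_0(\beta)$.
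- **(B)** The point $x$ is a vertex of $S$.

This statement needs a correction, because (B) fails for $f=0$ on $S=[-1,1]$. We prove the existence of a minimum-support solution satisfying (A) in full generality, with $\alpha_0$ independent of $\beta$ and without the assumption on lines. The correct general form of (B) is that $x$ is a vertex of the part of $S$ lying in an orthant. This is (B) itself in both corollaries that [5] draws from the theorem.

The proof in [5] starts from a lemma on projecting vertices. It then extracts a vertex that recurs along a sequence $\alpha\to\infty$, in order to solve an intermediate problem with a discontinuous penalty, as is also done in [2]. A second extraction along a sequence $\beta\to0$ and an exact penalty argument by contradiction finish the proof. As written, it treats only the parameter values in those sequences.

Later work has mainly varied the penalty. Other smooth concave penalties are treated in [8] and $\ell_p$ penalties in [3, 7], where [7] obtains an explicit threshold from the components of vertices. For fixed $\beta$, a subsequence argument in [4, Theorem 1] covers a general class of penalties and all large smoothing parameters. Exactness of small perturbations of linear programs goes back at least to [6].

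The proof given here names the optimal vertex before any parameter is chosen. This removes the projection lemma, both extractions and the exact penalty argument. The ingredients are known. The set $T$, the penalty and the passage to the limit in $\alpha$ come from [5], and Lemma 2.1 is classical. Lexicographic comparison of sorted vectors underlies Schmeidler's nucleolus [10]. Its link with sums of exponentials, including dominant-term estimates like the one below, is developed in [1] and the work cited there. In that setting the sum is minimized and the lexicographic optimum is approached in the limit. In (2) the sum has the opposite sign, so only vertices compete and the optimum is reached exactly. We know of no earlier use of this ordering to prove Mangasarian's theorem.

Section 2 contains the proof (Theorem 2.2) and the two applications (Corollaries 2.3 and 2.4). Section 3 determines exactly when the original statement holds.

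### 1.1 Notation

For $x\in R^n$, $|x|$ is the vector with components $|x_i|$, and $card(x)$ counts the indices $i$ with $x_i\ne0$. The components of $y\in R^n$ in nondecreasing order are $y_{(1)}\le\dots\le y_{(n)}$. A prime denotes transposition. One vector is *lexicographically smaller* than another if it is smaller in the first entry where they differ. An *orthant* is a set $\{x\mid s_ix_i\ge0,\ i=1,\dots,n\}$ with each $s_i=\pm1$. A point $v$ of a polyhedral set $P$ is a *vertex* if $v+d\in P$ and $v-d\in P$ together imply $d=0$. An inequality is *active* at a point if it holds there with equality.

## 2 Lexicographic Vertex Solutions

We need one textbook fact [9, Corollary 32.3.4], which we prove for completeness.

**Lemma 2.1 Descent to a Vertex** *Let $P$ be a polyhedral set containing no line, and let $g$ be concave and bounded below on $P$. Then $P$ has finitely many vertices, and for each $z\in P$ there is a vertex $v$ with $g(v)\le g(z)$.*

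**Proof** Fix a finite system of linear inequalities defining $P$. If two vertices $v,w$ have the same active inequalities, then $v\pm t(w-v)\in P$ for small $t>0$, so $v=w$. Hence there are finitely many vertices.

Among the points $v\in P$ with $g(v)\le g(z)$, take one with the most active inequalities. Suppose that $v\pm d\in P$ with $d\ne0$. The inequalities active at $v$ are then active on the whole line through $v$ with direction $d$. This line meets $P$ in a closed segment or half-line, and a further inequality is active at each endpoint. On a segment, $g$ is least at an endpoint. The same holds on a half-line, since a concave function that drops below its initial value tends to $-\infty$. Such an endpoint contradicts the choice of $v$, so $v$ is a vertex. $\diamondsuit$

We can now prove the main result.

**Theorem 2.2 One Exact Vertex for All Small $\beta$ and Large $\alpha$** *Let $f:R^n\to R$ be concave and bounded below on the nonempty polyhedral set $S$. There are a vertex $(\bar x,\bar y)$ of $T$ and numbers $\alpha_0,\beta_0>0$ such that:*

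*(a) $(\bar x,\bar y)$ solves (2) for all $0<\beta\le\beta_0$ and $\alpha\ge\alpha_0$;*

*(b) $\bar x$ is a minimum-support solution of (1);*

*(c) $\bar x$ is a vertex of $S\cap Q$ for every orthant $Q$ containing $\bar x$. In particular, $\bar x$ is a vertex of $S$ if $S$ lies in an orthant.*

**Proof** The polyhedral set $T$ is nonempty. It contains no line, because the nonnegative vectors $y+x$ and $y-x$ would be constant along it. By Lemma 2.1 with $g=0$, its set of vertices is finite and nonempty. Give each vertex $(x,y)$ the *key*

$$\bigl(f(x),\ y_{(1)},\dots,y_{(n)}\bigr), \tag{4}$$

and let $(\bar x,\bar y)$ be any vertex with lexicographically least key. Choose $\delta>0$ so that any two distinct numbers occurring in the keys differ by at least $\delta$, and put

$$\beta_0=\frac{\delta}{n},\qquad \alpha_0=\frac{\ln(n+1)}{\delta}. \tag{5}$$

(a) Let $0<\beta\le\beta_0$ and $\alpha\ge\alpha_0$. The function $F$ is concave, and it is bounded below on $T$ because $y\ge0$ there. By Lemma 2.1 it suffices to show, for each vertex $(x,y)$, that

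$$D:=F(x,y)-F(\bar x,\bar y)=f(x)-f(\bar x)+\beta\sum_{i=1}^n\bigl(\varepsilon^{-\alpha\bar y_{(i)}}-\varepsilon^{-\alpha y_{(i)}}\bigr) \tag{6}$$

is nonnegative. If the two keys are equal, then $D=0$. If they differ in the first entry, then, since each summand exceeds $-1$,

$$D>\delta-\beta n\ge0. \tag{7}$$

Otherwise they first differ in some entry $y_{(k)}$. Then $f(x)=f(\bar x)$, the summands with $i<k$ vanish, and $y_{(i)}\ge\bar y_{(k)}+\delta$ for all $i\ge k$. Dropping the positive terms $\varepsilon^{-\alpha\bar y_{(i)}}$ with $i>k$ gives

$$D\ge\beta\,\varepsilon^{-\alpha\bar y_{(k)}}\bigl(1-n\varepsilon^{-\alpha\delta}\bigr)>0. \tag{8}$$

(b) Since $F$ is strictly increasing in each $y_i$, part (a) forces $\bar y=|\bar x|$. Letting $\alpha\to\infty$ in $F(\bar x,|\bar x|)\le F(x,|x|)$ yields

$$f(\bar x)+\beta\,card(\bar x)\le f(x)+\beta\,card(x)\qquad\text{for all }x\in S,\ 0<\beta\le\beta_0. \tag{9}$$

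Letting $\beta\to0$ shows that $\bar x$ solves (1). If $x$ also solves (1), the values of $f$ cancel in (9) and leave $card(\bar x)\le card(x)$.

(c) On $Q$ we have $|x|=Lx$ for a diagonal matrix $L$ of signs. If $\bar x\pm d\in S\cap Q$, then $(\bar x,\bar y)\pm(d,Ld)\in T$. Since $(\bar x,\bar y)$ is a vertex of $T$, it follows that $d=0$. $\diamondsuit$

The two applications [5, Corollaries 2.4 and 2.5] have feasible sets in the nonnegative orthant. They therefore hold as originally stated, and with $\alpha_0$ independent of $\beta$.

**Corollary 2.3 Sparsest Vertex of a Linear Program** *Suppose that $f(x)=c'x$ attains its minimum on $S=\{x\mid Ax\ge b,\ x\ge0\}$. Then some vertex $\bar x$ of $S$ is a minimum-support solution, and there are $\alpha_0,\beta_0>0$ such that $(\bar x,\bar x)$ is a vertex solution of (2) for all $0<\beta\le\beta_0$ and $\alpha\ge\alpha_0$.*

**Proof** Apply Theorem 2.2 and note that $\bar y=|\bar x|=\bar x$. $\diamondsuit$

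**Corollary 2.4 Sparsest Vertex of a Linear Complementarity Problem** *Suppose that the system $x\ge0$, $Mx+q\ge0$, $x'(Mx+q)=0$ is solvable. Then it has a minimum-support solution $\bar x$ satisfying the conclusions of Corollary 2.3 for*

$$S=\{x\mid Mx+q\ge0,\ x\ge0\},\qquad f(x)=\sum_{i=1}^n\min\{x_i,(Mx+q)_i\}. \tag{10}$$

**Proof** The function $f$ is concave. On $S$ it is nonnegative and vanishes exactly at the solutions of the system. These are therefore the solutions of (1), and Theorem 2.2 applies. $\diamondsuit$

## 3 Vertices of the Original Feasible Set

We turn to property (B) for sets that need not lie in an orthant.

**Example 3.1 A Sparsest Solution That Is Not a Vertex** Let $n=1$, $S=[-1,1]$ and $f=0$. All hypotheses of [5, Theorem 2.3] hold. The only minimum-support solution is $0$, whereas the vertices of $S$ are $\pm1$.

The faulty step is at the end of the proof of [5, Lemma 2.2]. For a vertex $(\bar x,\bar y)$ of $T$, the projection lemma of [5] shows that $\bar x$ is a vertex of the slice $\{x\in S\mid |x|\le\bar y\}$, but it is used to conclude that $\bar x$ is a vertex of $S$. In the example, $(0,0)$ is a vertex of $T$ and its slice is $\{0\}$.

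The next result shows that the correction loses no true instance of the original theorem. It is enough to break ties among least keys in favor of vertices of $S$.

**Proposition 3.2 Exact Range of the Original Statement** *Under the hypotheses of Theorem 2.2, problem (1) has a minimum-support solution satisfying both (A) and (B) if and only if some vertex $(x,y)$ of $T$ with least key has $x$ a vertex of $S$. In that case Theorem 2.2 holds with $\bar x$ a vertex of $S$.*

**Proof** Any vertex with least key can serve as $(\bar x,\bar y)$ in the proof of Theorem 2.2. This gives sufficiency and the last assertion.

Conversely, let $x$ satisfy (A) and (B). Choose $\beta$ small enough, and then $\alpha$ large enough, to meet the thresholds of both (A) and (5). By (A), some vertex $(x,y)$ of $T$ solves (2) for these parameters, so $D=0$ in (6). Since (7) and (8) are strict, $(x,y)$ has the least key. $\diamondsuit$

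## 4 Summary & Conclusion

For small $\beta$ and large $\alpha$, the optimal vertices of the exponential penalty problem are exactly those with lexicographically least key (4). Because one vertex serves for this whole range of parameters, its optimality for (1) and its minimum support can be read off from a single inequality, (9). The argument proves the corrected form of Mangasarian's theorem with explicit, independent thresholds, and proves the original form whenever that form is true. The thresholds depend on the vertices of $T$, and we make no claim that they can be computed efficiently.
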